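# How Informative Must Accurate Features Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Roy and Dong argued that a few features can fit a reward function accurately only if they carry information about it. We determine how much, for binary rewards. If $\epsilon\sqrt d\le 1/17$, then $d$ features fit at most $2^d$ reward functions to within $\epsilon$, just as when no error is allowed. As $\epsilon\to0$ and $\epsilon\sqrt d\to\infty$, the maximum is $2^d\exp((12/\pi+o(1))\epsilon^2d)$.

## 1 Introduction

Du, Kakade, Wang, and Yang [1] showed that $d$ linear features can fit the rewards of a bandit to within $\epsilon$ and still be of no help in finding a good action. Van Roy and Dong [2] and Lattimore, Szepesvári, and Weisz [3] showed that learning is efficient when $\epsilon\sqrt d$ is small. The explanation in [2] is that the features of [1] are chosen without looking at the rewards, whereas features with small $\epsilon\sqrt d$ have to be *informative*. That note does not measure the information involved. We ask how many bits accurate features must reveal.

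For binary rewards, this amounts to counting the vertices of a cube that lie near a subspace. A $d$-dimensional subspace contains at most $2^d$ vertices, a fact known as Odlyzko's lemma [4] and refined in [5, 6]. When an error of $\epsilon$ per coordinate is allowed, Alon [7] bounds the number of one-hot vectors. For arbitrary vertices, the best bound we know comes from the volume argument of Danzer and Grünbaum [8]. It gives $2^d\exp((2+o(1))\epsilon d)$, which exceeds $2^d$ by a factor $e^{\Theta(\sqrt d)}$ when $\epsilon\sqrt d$ is a small constant.

We find that the count stays at exactly $2^d$ throughout the region $\epsilon\sqrt d\le1/100$ singled out in [2], and that it exceeds $2^d$ once $\epsilon\sqrt d\ge\sqrt2$. Beyond that point the excess in the exponent has order $\epsilon^2d$, and we identify its constant.

Section 2 formulates the problem. Sections 3 and 4 give matching lower and upper bounds, and Section 5 interprets them.

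## 2 A Counting Problem

Let $\mathcal X$ be a finite set of actions, $\phi:\mathcal X\to\mathbb R^d$ a feature map, and $\tilde f_\theta(x)=\theta^\top\phi(x)$. For $0<\epsilon<1/2$, let
$$\mathcal F_\epsilon(\phi)=\Big\{f\in\{0,1\}^{\mathcal X}:\ \min_\theta\|f-\tilde f_\theta\|_\infty\le\epsilon\Big\},\qquad N(d,\epsilon)=\max_{\mathcal X,\phi}|\mathcal F_\epsilon(\phi)|.$$
We restrict neither the number of actions nor the scale of the features, so adding the constraint $\|\theta\|_2\le1$ of [2] would not change $N$. Equivalently, $N(d,\epsilon)$ is the largest number of distinct rows in a Boolean matrix of $\epsilon$-approximate rank at most $d$.

Entropies are in nats. Suppose that $f^*$ is random and that an agent is handed features, possibly depending on $f^*$, with $f^*\in\mathcal F_\epsilon(\phi)$. Then
$$I(f^*;\phi)\ge H(f^*)-\ln N(d,\epsilon).\tag{1}$$
Equality holds when $\phi$ is a fixed maximizer and $f^*$ is uniform on $\mathcal F_\epsilon(\phi)$. Thus $\ln N(d,\epsilon)$ is the most uncertainty that accurate features can leave.

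We recall the volume argument. Let $K$ be the set of $\tilde f_\theta$ with values in $[-\epsilon,1+\epsilon]$. For each $f\in\mathcal F_\epsilon(\phi)$, shrink $K$ by the factor $1/2-\epsilon$ about an approximant of $f$. Any two of these subsets of $K$ lie on opposite sides of $1/2$ in some coordinate. Hence
$$N(d,\epsilon)\le\big(2/(1-2\epsilon)\big)^d.\tag{2}$$

We will often recode rewards as $\pm1$, which changes the error to $\delta=2\epsilon$. We write $|\cdot|$ for the Euclidean norm, $\sigma$ for a uniform sign vector, and $g$ for a standard Gaussian vector.

## 3 A Lower Bound

**Theorem 1.** *For all $d$ and $\epsilon$, $N(d,\epsilon)\ge2^d(3/2)^{\lfloor\epsilon^2d/2\rfloor}$. As $\epsilon\to0$ and $\epsilon\sqrt d\to\infty$,*
$$N(d,\epsilon)\ge2^d\exp\big((12/\pi-o(1))\,\epsilon^2d\big).$$

Both bounds come from examples with slightly more actions than features.

For the first, let $b$ be the least even integer with $b\ge\epsilon^{-2}$, and let $w\in\{\pm1\}^b$ sum to zero. The sup-norm distance from $f$ to $w^\perp$ is $|w^\top f|/b$. By Chebyshev's inequality, it is at most $\epsilon$ for at least three quarters of all $f\in\{0,1\}^b$. So $b-1\le2\epsilon^{-2}$ features fit at least $\frac32 2^{b-1}$ functions. Take $\lfloor\epsilon^2d/2\rfloor$ disjoint copies, and give each remaining feature its own action.

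For the second, let $k=\lfloor8\delta^2d/\pi\rfloor$ and $n=d-1+k$, and let $G$ be a $k\times n$ standard Gaussian matrix. Take features that span $\ker G$ and the constants. The set $G[-1,1]^n$ contains the ball of radius $R=\min_{|y|=1}\|G^\top y\|_1$. A sign vector $f$ is therefore within $\delta$ of $\ker G$ whenever $|Gf|\le\delta R$.

Symmetrization and contraction give $\mathbb ER\ge n\sqrt{2/\pi}-2\sqrt{nk}$. Since $R$ is $\sqrt n$-Lipschitz in $G$, we have $R\ge n\sqrt{2/\pi}-4\sqrt{nk}$ except with probability $e^{-2k}$. Also $|Gf|^2/n\sim\chi_k^2$. By Cramér's theorem, each $f$ is fitted with probability at least
$$\mathbb P\big(\chi_k^2\le(1/4+o(1))k\big)-e^{-2k}=2^{-k}e^{3k/8+o(k)}.$$
Some $G$ therefore fits at least $2^{d-1}e^{3k/8+o(k)}$ functions, and $3k/8\sim12\epsilon^2d/\pi$. ∎

## 4 An Upper Bound

The first result says that small errors gain nothing.

**Theorem 2.** *If $\epsilon\sqrt d\le1/17$, then $N(d,\epsilon)=2^d$.*

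The second says that the random kernel of Section 3 is asymptotically optimal, however many actions are allowed.

**Theorem 3.** *As $\epsilon\to0$, uniformly in $d$,*
$$N(d,\epsilon)\le2^{d+1}\exp\big((12/\pi+o(1))\,\epsilon^2d\big).$$

Together with (2) and Theorem 1, this gives $\ln N(d,\epsilon)=d\ln2+\Theta(\epsilon^2d)$ whenever $\sqrt{2/d}\le\epsilon\le1/4$.

The proofs are in the appendix. The main difficulty in Theorem 3 is the possibility of exponentially many nearly predictable actions, as in the needle-in-a-haystack example of [1]. That example has entropy of order $\epsilon^2d$, enough to affect the constant. We show that when features already fit $2^d$ functions, such actions contribute only $o(\epsilon^2d)$.

## 5 Discussion

By (1), features with $\epsilon\sqrt d\le1/17$ must reveal all but $d$ bits of a binary reward function, under any prior. The same is required of exact features. For larger $\epsilon\sqrt d$ and small $\epsilon$, misspecification lets them withhold about $12\epsilon^2d/(\pi\ln2)\approx5.5\,\epsilon^2d$ further bits. The statistic $\epsilon\sqrt d$ of [2] thus has a direct meaning in terms of information, including in the grey region left open there.

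Withholding information is different from making learning hard. Consider features that span the constants and fit at least $2^d$ functions, with $\epsilon$ small and $\epsilon\sqrt d\ge1/17$. Our proof shows that, under the uniform prior on these functions, $(1+o(1))d$ fixed trials leave only $o(\epsilon^2d)$ entropy. In the example of [1] there is much less entropy to begin with, but trials remove it very slowly.

We have not determined where between $1/17$ and $\sqrt2$ the count first exceeds $2^d$, nor the exact growth rate for fixed $\epsilon$.

## A Proof of Theorem 2

We combine Fourier inversion with the Brascamp–Lieb inequality, treating large leverages separately. This method is due to Ball [9]; see also [10]. The inequality says that if nonzero vectors $p_i$ satisfy $\sum_ip_ip_i^\top=I$, and $c_i=|p_i|^2$, then for nonnegative functions $h_i$,
$$\mathbb E\prod_ih_i(p_i^\top g)\le\prod_i\big(\mathbb E\,h_i(\sqrt{c_i}\,g_1)^{1/c_i}\big)^{c_i}.\tag{3}$$

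Let $v^0+V$ be an affine subspace of $\mathbb R^n$ of codimension $k$, and let $\lambda_i>0$ be weights. Let $p_i$ be the projection of $e_i$ onto the orthogonal complement of $\mathrm{diag}(\sqrt{\lambda_i})V$. We call $c_i=|p_i|^2$ the *leverage* of $i$. Then $\sum_ic_i=k$, and
$$q(f):=\min_{v\in v^0+V}\sum_i\lambda_i(f_i-v_i)^2=\Big|\sum_i\sqrt{\lambda_i}(f_i-v_i^0)p_i\Big|^2.$$

**Lemma 1.** $\displaystyle\sum_{f\in\{\pm1\}^n}e^{-q(f)/2}\le2^n\prod_i\big(\sqrt{2c_i/\pi}+\lambda_i^{-1/2}\big)^{c_i}.$

**Proof:** Since $e^{-|y|^2/2}=\mathbb Ee^{\mathrm ig^\top y}$, the sum is at most $2^n\,\mathbb E\prod_i|\cos(\sqrt{\lambda_i}p_i^\top g)|$. Apply (3). The density of $\sqrt{\lambda c}\,g_1$ modulo $\pi$ is at most $1/\pi+(2\pi\lambda c)^{-1/2}$, and $\int_{-\pi/2}^{\pi/2}\cos^{1/c}t\,dt\le\sqrt{2\pi c}$. The product of these two bounds is $\sqrt{2c/\pi}+\lambda^{-1/2}$. ∎

**Lemma 2.** *At most $2^d$ sign vectors lie within Euclidean distance $1/6$ of an affine subspace of dimension at most $d$.*

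**Proof:** Induct on $n$, with all $\lambda_i=36$. The case $k=0$ is trivial. If some $c_i>1/36$, two of the vectors cannot differ only in coordinate $i$, since their projections onto $V^\perp$ would be more than $1/3$ apart. We may then delete that coordinate. Otherwise, as the vectors satisfy $q\le1$, Lemma 1 bounds their number by
$$e^{1/2}2^n\big((\sqrt{2/\pi}+1)/6\big)^k\le2^de^{1/2}(0.6)^k\le2^d.\qquad∎$$

It remains to reduce to $2d$ actions, which we do as in [11]. We may assume that the features span $\mathbb R^d$. By the Kiefer–Wolfowitz theorem [12], after a change of basis, $|\phi(x)|^2\le d$ for all $x$, and $I$ is an average of matrices $\phi(x)\phi(x)^\top$ with $|\phi(x)|^2=d$. By [13], at most $2d$ of these actions, forming a set $S$, have weights $s_x\ge0$ with
$$I\preceq\sum_{x\in S}s_x\phi(x)\phi(x)^\top\preceq(3+2\sqrt2)^2I\preceq36I.$$
Taking traces gives $\sum s_x\le36$. Hence $\|\tilde f_\theta\|_\infty\le\sqrt d\,|\theta|\le6\sqrt d\max_S|\tilde f_\theta|$.

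Two members of $\mathcal F_\epsilon(\phi)$ that agree on $S$ therefore differ everywhere by at most $2\epsilon+12\epsilon\sqrt d<1$, so they are equal. After recoding, the restrictions to $S$ lie within Euclidean distance $2\epsilon\sqrt{2d}<1/6$ of an affine subspace of dimension at most $d$. Lemma 2 and Theorem 1 complete the proof. ∎

## B Proof of Theorem 3

By Theorem 2, we may assume $\epsilon\sqrt d>1/17$. Add a constant feature, which accounts for the factor $2^{d+1}$, and recode. It suffices to prove the following statement.

*Let $V\subseteq\mathbb R^{\mathcal X}$ be a linear subspace of dimension at most $d$, with $m:=\delta^2d\ge1/100$. Let $F$ be uniform on the sign vectors within sup-norm distance $\delta$ of $V$. Then*
$$H(F)\le d\ln2+(3/\pi+o(1))m.\tag{4}$$

Throughout, $\delta$ is sufficiently small, $C$ and $O(\cdot)$ denote absolute constants, and $o(\cdot)$ refers to $\delta\to0$. Set
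$$L=\ln(1/\delta),\qquad M=\lceil L^3\rceil,\qquad\beta=M^{-4},\qquad W=L^4.$$

We use two further standard results.

- **Convex concentration** [14]. If $\varphi$ is convex and 1-Lipschitz, then $\mathbb E\exp((\varphi(\sigma)-\mathbb E\varphi(\sigma))^2/C)\le2$.
- **The low $M^*$ estimate** [15]. If $T\subset\mathbb R^n$ is compact, convex and symmetric, and $1\le l\le n$, then some section of $T$ by a subspace of codimension $l$ has radius at most $Cl^{-1/2}\,\mathbb E\sup_{t\in T}g^\top t$.

### B.1 Three lemmas

The first lemma adapts Gilmer's chain rule argument [16] to sums modulo 2.

**Lemma 3.** *Let $A^1,\dots,A^b$, with $b\ge3$, be independent copies of a binary vector $A$ with $\mathbb P(A_j=1)\le b^{-4}$ for all $j$. Then $H(A^1\oplus\dots\oplus A^b)\ge bH(A)/14$.*

**Proof:** Fix $j$ and condition on all earlier coordinates of all copies. Let $p_t$ be the smaller of the two conditional probabilities for $A_j^t$, and let $h$ denote binary entropy. Call $p_t$ small if $p_t\le b^{-2}$, and let $s\le1/b$ be the sum of the small $p_t$.

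The parity of the corresponding bits takes its less likely value with probability at least $(1-e^{-2s})/2\ge s/2$. So it has entropy at least $\frac s2\ln\frac1s$. By concavity, the entropies of these bits sum to at most $bh(s/b)\le3s\ln\frac1s$. Adding an independent bit cannot decrease entropy. Thus, if at most one $p_t$ is not small, the full parity has entropy at least $\frac17\sum_th(p_t)$.

For each $t$, Markov's inequality shows that all the others are small with probability at least $1/2$, independently of $p_t$. The expected entropy of the parity is therefore at least $b\,\mathbb Eh(p_1)/14$. Sum over $j$. ∎

The next lemma is a variant of the dual Sudakov inequality [15].

**Lemma 4.** *Let $J$ and $\psi$ be linear maps from a finite-dimensional space to $\mathbb R^n$ and $\mathbb R^{\mathcal X}$. Let $0<\alpha\le2$ and $s\ge\max\{1,\delta^2n,\dim\ker J\}$. Suppose that for at least $2^ne^{-s}$ sign vectors $f$ there is a $u$ with $\|Ju-f\|_\infty\le\delta$ and $\|\psi u\|_\infty\le\alpha$. Let $Z$ be a finitely supported random vector and $Y$ an integer random vector with*
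$$\|Y\|_\infty\le M,\qquad\|\psi Z-Y\|_\infty\le\sqrt\delta,\qquad\|JZ\|_\infty\le\sqrt\delta.$$
*Then $H(Y)\le C(\alpha^2\,\mathbb E|JZ|^2+sL\ln M)$.*

**Proof:** Let $K=\{Ju:\|\psi u\|_\infty\le\alpha\}$, a symmetric polyhedron. The Euclidean distance from $\sigma$ to $K$ is at most $\sqrt s$ with probability at least $e^{-s}$. By convex concentration, its mean is at most $C\sqrt s$.

Let $T=\{t\in K^\circ:|t|\le s^{-1/2}\}$, so that $\mathbb E\sup_T\sigma^\top t\le C$. Clipping the coordinates of $g$ at $C\sqrt L$ moves it by at most $\delta\sqrt n\le\sqrt s$ in expectation. The contraction principle then gives $\mathbb E\sup_Tg^\top t\le C\sqrt L$.

By the low $M^*$ estimate, there is a subspace $E$ with $\dim E\le CsL$ such that $T\cap E^\perp$ has radius at most $s^{-1/2}/2$. By convexity, so does $K^\circ\cap E^\perp$. Taking polars, $K+E$ contains the ball of radius $\sqrt s$. The seminorm $\|\cdot\|$ with unit ball $K+E$ therefore satisfies $\mathbb E\|\sigma\|\le C_0$ for an absolute constant $C_0$.

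Put $a=1/(64C_0\alpha)\ge\sqrt\delta$. Given $Z=z$, draw $\xi\in\{\pm a\}^n$ with independent coordinates and mean $Jz$. Its relative entropy from the uniform law is at most $|Jz|^2/a^2$. Symmetrization and contraction give $\mathbb E\|\xi-Jz\|\le2aC_0$, so $\|\xi-Jz\|\le1/(16\alpha)$ with probability at least $1/2$. For each $z$, replace the law of $\xi$ by its conditional law given this event. The relative entropy is now at most $2|Jz|^2/a^2+2\ln2$, so
$$I(Z;\xi)\le C\alpha^2\,\mathbb E|JZ|^2+2.$$

If $z$ and $z'$ can produce the same $\xi$, then $z-z'\in v+J^{-1}E$ for some $v$ with $\|\psi v\|_\infty\le1/8$. Given $\xi$, all possible values of $Y$ thus lie within $1/4$ of one affine space of dimension at most $CsL$. Their nearest points in that space are $1/2$-separated and form a set of diameter at most $2M+1/2$. Comparing volumes gives $H(Y\mid\xi)\le CsL\ln(8M+3)$. Since $Y$ is a function of $Z$, we have $H(Y)\le I(Z;\xi)+H(Y\mid\xi)$. ∎

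The last lemma supplies the constant. Its second half follows the transport argument of [17].

**Lemma 5.** *Let $a_1,\dots,a_n\in\mathbb R^k$ satisfy $\sum a_ia_i^\top=I$ and $|a_i|^2\le\eta$. Suppose that $\mathbb E\sup_{y\in\Omega}g^\top y\le w\sqrt k$. Then, as $\eta\to0$, the number of sign vectors $f$ with $\sum f_ia_i\in\Omega$ is at most*
$$2^{n-k}\exp\big(\tfrac32w^2+o(k+w^2)\big).$$

**Proof:** Fix $\nu\in(0,1/2)$, and let $p$ be the density of $\sum\sigma_ia_i+\nu g$. We first show that, for $\eta$ small in terms of $\nu$,
$$p(y)\le(2\pi)^{-k/2}\exp\big(\nu k-(1-\nu)|y|^2/2\big).\tag{5}$$
Put $t_i=a_i^\top y$ and $c_i=|a_i|^2$. Exponential tilting by $y$ gives
$$p(y)=e^{-|y|^2+\nu^2|y|^2/2}\,\tilde p(y)\prod_i\cosh t_i.$$
Under the tilted law, whose density is $\tilde p$, the signs are independent with variances $v_i=\cosh^{-2}t_i$. Their characteristic functions have modulus $(1-v_i\sin^2t)^{1/2}$. Fourier inversion and (3) give
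$$\tilde p(y)\le(2\pi\nu^2)^{-k/2}\prod_i\Big(\mathbb E\exp\Big(-\frac{v_i\sin^2(\sqrt{c_i}g_1/\nu)}{2c_i}\Big)\Big)^{c_i}.$$
As $c_i\to0$, the expectation tends to $(1+v_i/\nu^2)^{-1/2}$, uniformly in $v_i\in[0,1]$. For small $\eta$ it is thus at most $e^\nu\nu\cosh t_i$. Now (5) follows from $\sum c_i=k$ and $\prod\cosh^{1+c_i}t_i\le e^{(1+\eta)|y|^2/2}$.

Let $f$ be uniform on the vectors being counted, and let $Y=\sum f_ia_i+\nu g'$ for an independent standard Gaussian $g'$. Let $\Phi$ be the increasing triangular (Knothe) map for which $\Phi(g)$ has the law of $Y$. Define $b>0$ by
$$bk=\mathbb E\,g^\top\Phi(g)=\mathbb E\operatorname{div}\Phi(g).$$
The hypothesis on $\Omega$ gives $bk\le w\sqrt k+\nu k$, and Cauchy–Schwarz gives $\mathbb E|Y|^2\ge b^2k$. By change of variables and Jensen's inequality, $Y$ has differential entropy at most $\frac k2\ln(2\pi e)+k\ln b$. Data processing and (5) yield
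$$n\ln2-H(f)\ge D_{\rm KL}(Y\,\|\,p)\ge k\Big(\frac{(1-\nu)b^2}2-\frac12-\ln b-\nu\Big).$$
Since $\ln(2b)\le2b^2-\frac12$, the right side is at least
$$k\ln2-\nu k-\tfrac{3+\nu}2(w+\nu\sqrt k)^2.$$
As $\nu$ was arbitrary, the lemma follows. ∎

### B.2 Selecting a core of actions

We turn to (4), and may assume $H(F)\ge d\ln2$. Let $U\in V$ be a function of $F$ with $\|U-F\|_\infty\le\delta$. By symmetry, $\mathbb EF=0$.

Choose $S\subseteq\mathcal X$ to maximize $H(F_S)-\beta|S|$. For all actions $j$ and all $B\subseteq S$,
$$H(F_j\mid F_S)\le\beta,\qquad\beta|S\setminus B|\le H(F_S\mid F_B).\tag{6}$$
Let $V_S$ be the restriction of $V$ to $S$, and put
$$r=H(F\mid F_S),\qquad d'=\dim V_S,\qquad k_S=|S|-d'.$$

Start with all weights on $S$ equal to 1. While some action of weight 1 has leverage above $1/L$, raise its weight to $W$. Let $R$ be the set of raised actions.

To bound $|R|$, take a matrix whose rows form a basis of $V_S^\perp$. Let $z_i$ be its columns and $\Psi=\sum z_iz_i^\top/\lambda_i$, so that $c_i=z_i^\top\Psi^{-1}z_i/\lambda_i$. By the matrix determinant lemma, each raise multiplies $\det\Psi$ by at most $1-1/(2L)$. The product of all these factors is at least $W^{-k_S}$. Hence $|R|\le k_SL^2$. Put
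$$\Gamma=\delta^2\sum_{i\in S}\lambda_i,$$
so that $q(F_S)\le\Gamma$.

Next, keeping the weights fixed, delete actions of leverage above $1/L$ one at a time. A deletion preserves the dimension, because $c_i>0$ means that $e_i$ is not in the subspace. It increases no other leverage, because $\lambda_jc_j=q(e_j)$ can only decrease. So only raised actions are deleted. Let $B$ be the remaining set, with final leverages $c_i\le1/L$, and put
$$n=|B|,\qquad k=n-d',\qquad\rho=\sum_{i\in B\cap R}c_i,\qquad\Delta=n\ln2-H(F_B).$$

When $i$ is deleted, $q_{\rm old}(f)=q_{\rm new}(f)+Wc_i(f_i-\hat f_i)^2$, where $\hat f_i$ depends only on the other coordinates. Therefore
$$\sum_{f_i=\pm1}e^{-q_{\rm old}/L}\le(1+e^{-L^2})e^{-q_{\rm new}/L}.$$
Iterate this, and apply the Gibbs inequality $H(Y)\le\mathbb Eh(Y)+\ln\sum_ye^{-h(y)}$ conditionally on $F_B$. We obtain
$$H(F_S\mid F_B)\le\Gamma/L+|S|e^{-L^2}\le2\Gamma/L.\tag{7}$$

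Now apply Lemma 1 on $B$ with weights $64\lambda_i$. Each base in the product is at most $1/4$, and is at most $L^{-1/2}$ for $i\in R$. The Gibbs inequality gives
$$H(F_B)\le(d'-k)\ln2-\rho\ln(\sqrt L/4)+32\Gamma.$$
On the other hand, (7) gives $H(F_B)\ge d\ln2-r-\Gamma$. It follows that
$$(d-d')+k+\Delta+\rho\ln L\le C(r+\Gamma).\tag{8}$$

To bound $r$, take $M$ independent pairs $(F^t,\bar F^t)$ of copies of $F$, each pair agreeing on $S$ and conditionally independent given that restriction. Put
$$Y=\tfrac12\sum_t(F^t-\bar F^t),\qquad Z=\tfrac12\sum_t(U^t-\bar U^t).$$
Let $A^t$ indicate the coordinates where pair $t$ disagrees. Then $H(A^t)\ge H(A^t\mid\bar F^t)=r$. Since binary entropy is at least $2p(1-p)$, (6) gives $\mathbb P(A_j^t=1)\le\beta$. Also $Y\equiv\sum A^t\pmod2$, so Lemma 3 applies. On $B$, the summands of $Z$ are independent, symmetric and bounded by $\delta$. Altogether,
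$$H(Y)\ge Mr/14,\qquad Y_B=0,\qquad\|Z-Y\|_\infty\le M\delta,\qquad\mathbb E|Z_B|^2\le M\Gamma.\tag{9}$$

The vector $F_B$ takes at least $2^ne^{-\Delta}$ values. By (8), Lemma 4 applies on $V$ with $Ju=u_B$, $\psi u=u$, $\alpha=2$ and $s=C(r+\Gamma+m)$. It gives
$$Mr\le C\big(M\Gamma+(r+\Gamma+m)L\ln M\big),$$
so $r\le C(\Gamma+m)$. By (6), (7) and (8), $k_S=k+|S\setminus B|\le C(\Gamma+m)/\beta$. Hence
$$\Gamma\le m+\delta^2k_S(1+L^6)=m+o(\Gamma+m).$$
We conclude that
$$r,\ k,\ d-d',\ \Delta,\ \Gamma=O(m),\qquad\rho,\ \delta^2W|R|,\ H(F_S\mid F_B)=o(m),\tag{10}$$
and that $n\le|S|\le(1+o(1))d$.

### B.3 Predicting each reward from one core reward

We need to improve $r=O(m)$ to $r=o(m)$. The first step is an analogue of the Friedgut–Kalai–Naor theorem [18] for the law of $F_B$, which may occupy an exponentially small part of the cube.

**Lemma 6.** *There are a random variable $\Theta$ with $H(\Theta)=O(m)$ and, for each action $j$, a fixed choice $\chi_j\in\{1\}\cup\{F_i:i\in B\}$, such that $F_j\chi_j$ can be predicted from $\Theta$ with error probability at most $10^{-12}$.*

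**Proof:** The law of $F_B$ has relative entropy $\Delta=O(m)$ from the uniform law, and $|U_B-F_B|^2=O(m)$. Convex concentration and the Gibbs inequality therefore show that, for convex 1-Lipschitz functions $\varphi_1,\dots,\varphi_b$,
$$\mathbb E\max_l\big(\varphi_l(U_B)-\mathbb E\varphi_l(\sigma)\big)^2\le C(m+\ln b).\tag{11}$$
In particular, $(\mathbb E|PU_B|^2)^{1/2}=\sqrt t+O(\sqrt m)$ for every orthogonal projection $P$ of rank $t$. So all but $O(m)$ eigenvalues of $\mathbb EU_BU_B^\top$ lie in $[1/2,2]$. Let $Q$ be the span of the eigenvectors with eigenvalues in this interval.

Write $\ell(a)=a^\top U_B$. In the $L^2$ span of all the $U_j$, which has dimension at most $d$, let $\mathcal E_0$ be the orthogonal complement of $\ell(Q)$. It has dimension $O(m)$ and contains $\ell(Q^\perp)$. Decompose
$$U_j=\ell(a_j)+\zeta_j,\qquad a_j\in Q,\quad|a_j|\le2,\quad\zeta_j\in\mathcal E_0.$$

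Set $\tau=10^{-8}$. There is an absolute constant $\kappa>0$ such that, if $|a|\le2$ and $a$ is at distance at least $\tau/2$ from every coordinate axis, then
$$\mathbb E\big||a^\top\sigma+y|-1\big|\ge\kappa\quad\text{for all }y\in\mathbb R.\tag{12}$$
This is immediate for $|y|\ge2$. Otherwise $X=a^\top\sigma+y$ has bounded moments, and
$$\mathbb E(X^2-1)^2\ge\operatorname{Var}(X^2)\ge2\sum_ia_i^2(|a|^2-a_i^2)\ge\tau^4/8.$$
Cauchy–Schwarz bounds the left side by $C(\mathbb E||X|-1|)^{1/2}$, which proves (12).

We grow a subspace $E\subseteq Q$ in rounds, starting from $\{0\}$. Let $a_j^\perp$ be the component of $a_j$ orthogonal to the current $E$. Declare $j$ permanently *settled* once $a_j^\perp$ is within $\tau$ of a coordinate axis. Put $\tau'=\min\{\tau/2,\kappa/10\}$.

In each round, choose a maximal sequence $j_1,\dots,j_t$ of unsettled actions such that each $a_{j_l}^\perp$ has projection of norm at most $\tau'$ on the span of its predecessors. Add these vectors to $E$. By maximality, $|a_j^\perp|^2$ falls by at least $\tau'^2$ for every unsettled $j$. All actions are therefore settled after a bounded number of rounds.

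We claim that if $\dim E=O(m)$ at the start of a round, then $t=O(m)$. Let $b_l$ be the unnormalized Gram–Schmidt vectors of the $a_{j_l}^\perp$. They are orthogonal and satisfy the hypothesis of (12). Up to an $L^2$ error of $\sqrt2\tau'$, we have $U_{j_l}=\ell(b_l)+\omega_l$, where $\omega_l\in\mathcal E_0+\ell(E)$ and $\mathbb E\omega_l^2\le10$. Define
$$\varphi_y(z)=\sum_{l=1}^t\big||b_l^\top z+y_l|-1\big|.$$
Then $\mathbb E\varphi_\omega(U_B)\le(\delta+\sqrt2\tau')t\le\kappa t/6$. With probability at least $0.4$, both $\varphi_\omega(U_B)\le\kappa t/3$ and $|\omega|\le10\sqrt t$.

The random vector $\omega$ lies in a fixed subspace of dimension $O(m)$. The ball of radius $10\sqrt t$ in that subspace has a $(\kappa\sqrt t/6)$-net of size $e^{O(m)}$. So, with probability at least $0.4$, some $y$ in the net has $\varphi_y(U_B)\le\kappa t/2$. By (12), however, $\mathbb E\varphi_y(\sigma)\ge\kappa t$. Each $\varphi_y$ is a difference of two convex $4\sqrt t$-Lipschitz functions, because $||z|-1|=2(|z|-1)_+-(|z|-1)$. Now (11) gives $t^2=O(tm)$, which proves the claim.

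For the final $E$, the space $\mathcal E=\mathcal E_0+\ell(E)$ thus has dimension $O(m)$. Every $a_j$ lies in $E+\theta e_i+v$ for some $i\in B$, $|\theta|\le2$ and $|v|\le\tau$, all depending on $j$. Absorbing the $Q^\perp$ part of $v$ into $\mathcal E_0$, we find $\omega_j\in\mathcal E$ with
$$\|F_j-\theta F_i-\omega_j\|_{L^2}\le2\tau,\qquad\|\omega_j\|_{L^2}\le4.$$

Take an orthonormal basis of $\mathcal E$. Round the value of each basis variable to an adjacent multiple of $\tau$, independently and without bias, and call the result $\Theta_0$. Each rounded variable has bounded second moment and hence bounded entropy, so $H(\Theta_0)=O(m)$. Substituting the rounded values gives $\hat\omega_j(\Theta_0)$ within $2\tau$ of $\omega_j$ in $L^2$. Except with probability $1600\tau^2\le10^{-12}$,
$$|F_j-\theta F_i-\hat\omega_j|\le1/10.\tag{13}$$

Let $B_0=\{i\in B:H(F_i\mid\Theta_0)<\ln2-1/100\}$. Then $|B_0|/100\le\Delta+H(\Theta_0)$, so $\Theta=(\Theta_0,F_{B_0})$ has entropy $O(m)$. If $i\in B_0$, then (13) determines $F_j$ from $\Theta$, and we take $\chi_j=1$.

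If $i\notin B_0$, Pinsker's inequality shows that replacing $F_i$ by an independent fair sign changes the law of $(F_i,\Theta_0)$ by at most $0.08$ in total variation. So, for some value of $\Theta_0$, both $\hat\omega_j+\theta$ and $\hat\omega_j-\theta$ are within $1/10$ of $\{\pm1\}$. Hence $\theta$ is within $1/10$ of $0$ or of $\pm1$. In the first case (13) determines $F_j$, and we take $\chi_j=1$. In the second it determines $F_jF_i$, and we take $\chi_j=F_i$. ∎

### B.4 Actions outside the core

Let $\Pi=(F_j\chi_j)_{j\in\mathcal X}$. We show that
$$H(\Pi)=O(mL\ln M).\tag{14}$$
Take $b=1000$ independent copies $(F^t,\Theta^t)$. Let $\Sigma=\sum_tF^t$, and let $\Pi^\times$ be the coordinatewise product of the $\Pi^t$. Applying Lemma 3 to the vectors of prediction errors in Lemma 6 gives
$$H(\Pi^\times)\ge71H(\Pi)-O(m).$$
A sum of $b$ signs determines their product, so $\Pi^\times$ is a function of $\Sigma$. Therefore
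$$H(\Pi^\times)\le H(\Sigma\mid\Sigma_B)+I(\Pi^1,\dots,\Pi^b;\Sigma_B).$$

For the first term, draw a second batch with the same $\Sigma_B$, conditionally independently, and call its sum $\bar\Sigma$. Then $H(\Sigma\mid\Sigma_B)\le H(\Sigma-\bar\Sigma)$. Lemma 4, applied as in B.2 to $\sum_t(U^t-\bar U^t)$ with $s=O(m)$, bounds this by $O(mL\ln M)$.

For the second term, order $B$ and fix $i\in B$. Let $\mu_t$ be the mean of $F_i^t$ given $\Pi^t$ and the earlier coordinates of $F_B^t$. The $\mu_t$ are independent, with mean zero and a common variance $v_i$. By Pinsker's inequality and the chain rule,
$$\sum_iv_i\le2\big(n\ln2-H(F_B\mid\Pi)\big)\le2(\Delta+H(\Pi)).$$
Conditionally on these data for all $t$, the likelihood ratio of $\Sigma_i$ against a sum of fair signs $\sigma\in\{\pm1\}^b$ is $\sum_{l=0}^b\mathsf e_l(\mu)\mathsf e_l(\sigma)/\binom bl$. Here $\mathsf e_l$ is the elementary symmetric polynomial of degree $l$. The second moment of this ratio, averaged over $\mu$, is $\sum_{l=0}^bv_i^l$. By Jensen's inequality, the expected relative entropy is at most
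$$\ln\sum_{l=0}^bv_i^l\le2v_i\ln(b+1).$$
By the chain rule and convexity of relative entropy, the mutual information is at most the sum of these bounds, which is at most $28(\Delta+H(\Pi))$. Since $28<71$, this proves (14).

By (14), there is a value of $\Pi$ given which $F_B$ takes at least $2^ne^{-O(mL\ln M)}$ values. For that value, $F=TF_B+f^0$, where $f^0$ is a fixed vector and each row of the fixed matrix $T$ is zero or a signed coordinate vector. Apply Lemma 4 on $V\oplus\mathbb R$ with
$$J(u,t)=u_B,\qquad\psi(u,t)=u-Tu_B-tf^0,\qquad s=O(mL\ln M).$$
The vectors $(U,1)$ now verify its hypothesis with $\alpha=2\delta$. For $Y$ and $Z$ from (9), $\|\psi(Z,0)-Y\|_\infty\le2M\delta$. Thus
$$Mr\le C\big(\delta^2Mm+mL^2\ln^2M\big),\qquad\text{so}\qquad r=o(m).\tag{15}$$

### B.5 Actions in the core

Let $p_i\in\mathbb R^k$ be the vectors that define the leverages on $B$, so that $\sum_{i\in B}\sqrt{\lambda_i}U_ip_i=0$. The matrix $D=\sum_{i\in B\cap R}p_ip_i^\top$ has trace $\rho$. Its eigenvectors with eigenvalue at most $1/2$ span a space of dimension $k'\ge k-2\rho$. Project each $p_i$ onto this space and multiply by $(I-D)^{-1/2}$, obtaining $a_i\in\mathbb R^{k'}$. Then
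$$\sum_{B\setminus R}a_ia_i^\top=I,\qquad\sum_{B\cap R}a_ia_i^\top\preceq I,\qquad|a_i|^2\le2/L,$$
and
$$\sum_{B\setminus R}F_ia_i=\sum_{B\setminus R}(F_i-U_i)a_i+\sqrt W\sum_{B\cap R}(F_i-U_i)a_i-\sqrt W\sum_{B\cap R}F_ia_i.$$

Fix $F_{B\cap R}$. The last term is then constant. By (10), the middle term has norm at most $\delta\sqrt{W|R|}=o(\sqrt m)$. The first term lies in a set of Gaussian width
$$\delta\sqrt{2/\pi}\sum_{B\setminus R}|a_i|\le\delta\sqrt{2nk'/\pi}.$$
Lemma 5 therefore applies with $w^2=(2/\pi+o(1))m$. Summing over the values of $F_{B\cap R}$ gives
$$H(F_B)\le(n-k')\ln2+\tfrac3\pi m+o(m)\le d\ln2+\tfrac3\pi m+o(m).$$
Finally, $H(F)=H(F_B)+H(F_S\mid F_B)+r$, and the last two terms are $o(m)$ by (10) and (15). This proves (4). ∎
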